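# The best dimension-free rate of stochastic approximation for linear systems with a connected spectral set

Claude

*Autonomous unpublished manuscript*

A linear system is to be solved from unbiased observations of its residual, with variance at most $\sigma^2$ times the squared distance from the solution. The dimension is unrestricted, and the matrix belongs to a bounded class closed under unitary similarity and direct sums. Section 1 shows that no procedure with $n$ observations can guarantee to reduce the error by a factor smaller than $e^{-n\gamma}$, where $\gamma$ is the value of an extremal problem for subharmonic functions. Section 2 shows that, if the spectral set of the class is connected, every smaller exponent is achieved by a recursion with constant coefficients. Section 3 determines the order of $\gamma$ for normal matrices whose eigenvalues avoid a fixed sector.

## 0. Introduction and summary

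Let $\Theta$ solve a system $Mx=\alpha$ whose matrix and right-hand side are unknown. At any level $x$ we may observe $Mx-\alpha$ with an unbiased error. The transposed matrix is not available.

The procedure of Robbins and Monro [1] requires the eigenvalues of $M$ to lie in a half-plane. Dupač [2, Section 3] removed this restriction for symmetric matrices. By using one observation to form the level of the next, he replaced $M$ by $M^2$, and obtained a mean square error $O(1/n)$ with a constant independent of the dimension. His result leads to two questions:

1° for which classes of matrices is there a procedure whose speed does not depend on the dimension;

2° what is the greatest possible speed, and which procedure has it?

We allow errors of variance at most $\sigma_0^2+\sigma^2\|x-\Theta\|^2$. The first term produces an error of order $1/n$ after averaging [3]. Our subject is the exponential rate at which the initial error can be removed, which depends on $\sigma$ and on the class.

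For exact observations this rate is given by the Green function of the complement of the spectrum [4]. Recursions that achieve it are obtained by conformal mapping [5]. Lower bounds for arbitrary randomized procedures were proved in [6] for symmetric matrices, and by Chen, Epperly, Mahoney, Meyer and Urschel [7] for normal ones. For noisy observations there are accelerated procedures for least squares [8] and bilinear games [9], and studies of the trade-off between speed and noise within families of procedures [10]. The exact rate for a known scalar matrix underlies the coding scheme of Schalkwijk and Kailath [11]. I know of no earlier determination of the exact rate with noise for a general class of matrices.

The present paper answers 1° for all bounded classes closed under unitary similarity and direct sums. It answers 2° for those whose spectral set is connected; normality is not required. For the normal matrices with spectrum in a continuum $S$, the best exponent is

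$$\sup u(0),$$

taken over the subharmonic functions $u\ge0$ that vanish near $S$ and whose Riesz measure $\mu$ satisfies

$$\mu(\mathbb C)\le1,\qquad \sigma^2\int\frac{d\mu(w)}{|w-z|^2}\le1\quad(z\in S).$$

The first constraint alone gives the Green function. The second is the effect of the noise. For disconnected spectral sets the lower bound on the error still holds, but I do not prove that it is attained.

In what follows, $dA$ is plane area, $\mathbb D$ is the unit disc, and $\|\cdot\|_F$ is the Frobenius norm. The Green function $G_D$ of a domain $D$ in the sphere is normalized like $\log(1/|\zeta|)$ and extended by zero. We use standard potential theory [12] and Lagrange multipliers for convex problems with a strictly feasible point [13, Chapter 8]. In particular, a locally uniformly bounded sequence of subharmonic functions $u_k\ge0$ has a subsequence converging in $L^1_{\rm loc}$ and almost everywhere to a subharmonic $u$, with $u(0)\ge\limsup u_k(0)$ along it.

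Section 2 also needs the theorem of Hedenmalm and Shimorin [14] on Hele-Shaw flow:

*Let $\omega>0$ be real-analytic in $\mathbb D$, let $\log\omega$ be subharmonic, and let the metric $\omega|d\zeta|^2$ be complete. Then each $a\in\mathbb D$ lies in a Jordan domain $D$ with real-analytic boundary and closure in $\mathbb D$, such that*

$$\int_D h\,\omega\,dA=h(a)$$

*for every bounded harmonic function $h$ in $D$.*

## 1. A lower bound for all procedures

Let $\mathcal M$ be a nonempty class of square complex matrices, and let $M\in\mathcal M$. An observation at the level $x_t$ is

$$y_t=M(x_t-\Theta)+\xi_t .$$

Denote by $\mathcal F_t$ the past, including $x_t$. Fix $\sigma>0$.

*Assumption (I):* We have $E[\xi_t\mid\mathcal F_t]=0$ and $E[\|\xi_t\|^2\mid\mathcal F_t]\le\sigma^2\|x_t-\Theta\|^2$.

*Assumption (II):* The class $\mathcal M$ is bounded in norm and closed under unitary similarity and finite direct sums.

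A procedure receives a starting point $x_0$, chooses $n$ levels successively, and returns a point $\hat x$. Its choices may be randomized and may depend measurably on all earlier observations, as well as on $\mathcal M$, $\sigma$, $n$ and the dimension. Let $\rho_n$ be the infimum of the numbers $\rho$ such that, in every dimension, some procedure guarantees

$$E\|\hat x-\Theta\|^2\le\rho^2\|x_0-\Theta\|^2$$

for all $M\in\mathcal M$, all $\Theta$, and all errors satisfying (I). Starting one procedure from the result of another gives

$$\rho_{n+k}\le\rho_n\rho_k. \tag{1}$$

Let $s_M(w)$ be the least singular value of $w-M$, and put $s(w)=\inf_{M\in\mathcal M}s_M(w)$. The function $s$ is 1-Lipschitz. Its zeros form a compact set $S$, the *spectral set* of the class. Let $\Omega$ be the component of $\infty$ in the complement of $S$ in the sphere.

Denote by $\mathcal L$ the set of subharmonic functions $u\ge0$ in $\mathbb C$ with $u(w)\le\log|w|+O(1)$ at infinity. The Riesz measure $\mu_u=\Delta u/2\pi$ has mass at most one. Let $\mathcal L_M$ consist of those $u\in\mathcal L$ that vanish near the eigenvalues of $M$. For $u\in\mathcal L_M$ define a Hermitian matrix $J_M(u)$ by

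$$v^*J_M(u)v=\int\|(w-M)^{-1}v\|^2\,d\mu_u(w)=\frac2\pi\int u(w)\,\|(w-M)^{-2}v\|^2\,dA(w). \tag{2}$$

The second equality is Green's formula. It shows that $J_M(u)$ increases with $u$.

Call $u\in\mathcal L$ *admissible* if it vanishes near $S$ and $\sigma^2J_M(u)\preceq I$ for all $M\in\mathcal M$. Set

$$\gamma=\sup\{u(0):u\text{ admissible}\}. \tag{3}$$

We first derive two consequences of these definitions.

**Lemma 1.** *If $u\in\mathcal L_M$ and $\sigma^2J_M(u)\preceq I$, then*

$$u(z)\le\tfrac12\log\bigl(1+s_M(z)^2/\sigma^2\bigr)\quad\text{for all }z. \tag{4}$$

*Proof.* We may suppose that $z$ is not an eigenvalue. Choose unit vectors $v,v'$ so that $h(w)=\langle(w-M)^{-1}v,v'\rangle$ satisfies $|h(z)|=1/s_M(z)$. Complete $\mu_u$ to a probability measure $\mu$ by an atom at infinity. If $z_0$ is an eigenvalue, then

$$u(a)=\int\log\left|\frac{w-a}{w-z_0}\right|d\mu(w).$$

All derivatives of $u$ vanish at the eigenvalues, so partial fractions give $\int h\,d\mu=0$.

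The rational function $1-h/h(z)$ equals one at infinity, vanishes at $z$, and has poles only at eigenvalues. Factorize it. The integral of $\log|1-h/h(z)|$ is the sum of $u$ over its zeros, and is therefore at least $u(z)$. By Jensen's inequality,

$$e^{2u(z)}\le\int|1-h/h(z)|^2d\mu=1+s_M(z)^2\int|h|^2d\mu\le1+s_M(z)^2/\sigma^2 .\qquad\square$$

**Lemma 2.** *For every $\gamma'>\gamma$ there exist $T\in\mathcal M$, a matrix $\Sigma\succeq0$ of trace one, and $\lambda\ge0$, such that*

$$u(0)\le\gamma'+\lambda\bigl(\sigma^2\operatorname{tr}\Sigma J_T(u)-1\bigr)\quad\text{for all }u\in\mathcal L_T. \tag{5}$$

*Proof.* Let $\mathcal K_M$ be the set of $u\in\mathcal L$ such that $u(0)\ge\gamma'$, inequality (4) holds, and the last integral in (2), with its factor $2/\pi$, is at most $\|v\|^2/\sigma^2$ for every $v$. By Fatou's lemma this set is compact in $L^1_{\rm loc}$. Also $\mathcal K_{M\oplus M'}\subset\mathcal K_M\cap\mathcal K_{M'}$.

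If all these sets were nonempty, they would have a common element $u$. It would satisfy $u\le\frac12\log(1+s^2/\sigma^2)$. Then $(u-\varepsilon)_+$ would be admissible for every $\varepsilon>0$, contrary to $\gamma'>\gamma$.

Hence some $\mathcal K_T$ is empty. By Lemma 1, the supremum of $u(0)$ over $u\in\mathcal L_T$ with $\sigma^2J_T(u)\preceq I$ is at most $\gamma'$. This problem is convex, and $u=0$ is strictly feasible. Writing its multiplier as $\lambda\Sigma$ gives (5). $\square$

**Theorem 1.** *Under Assumptions (I) and (II),*

$$\rho_n\ge e^{-n\gamma}\quad\text{for every }n.$$

*Remark.* Lemma 1 gives $\gamma\le\frac12\log(1+s_0^2/\sigma^2)$, where $s_0=s(0)$. Suppose that $s_0>0$ and that $\|M-c\|\le\sigma^2/s_0$ throughout the class, with $c=s_0+\sigma^2/s_0$. Then the step $x_{t+1}=x_t-y_t/c$ multiplies the mean square error by at most $\sigma^2/(\sigma^2+s_0^2)$. In this case the Robbins–Monro procedure with constant gain is exactly optimal for every $n$.

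*Proof of Theorem 1.* Fix $\gamma'>\gamma$ and take $T,\Sigma,\lambda$ from Lemma 2. Let $T$ have order $p$. Consider a procedure with $x_0=0$, levels $x_1,\dots,x_n$ and result $x_N$, where $N=n+1$ is large.

1° *A random system.* We use a hidden rotation, as in [15] and [6]. Identify $\mathbb C^{pm}$ with the $p\times m$ matrices, on which $T$ acts by left multiplication. Let $Z_0,Z_1',\dots,Z_n'$ be independent matrices of this size, with independent standard complex Gaussian entries scaled to variance $1/m$. Let $U$ be an independent Haar unitary operator on $\mathbb C^{pm}$. Put

$$M=U(T\otimes I_m)U^*,\qquad \Theta=UZ_0,\qquad \xi_t=\sigma\|x_t-\Theta\|\,U\Sigma^{1/2}Z_t' .$$

Then $M\in\mathcal M$, and (I) holds given $U$ and $Z_0$. Write $\tilde x_t=U^*x_t$, $e_t=\tilde x_t-Z_0$, and

$$\tilde y_t=U^*y_t=Te_t+\sigma\|e_t\|\Sigma^{1/2}Z_t'.$$

We can construct $Z_1,\dots,Z_N$ so that all the $Z$'s and $Z'$'s are independent and identically distributed, and

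$$\tilde x_t\in\operatorname{span}(\tilde y_1,\dots,\tilde y_{t-1},Z_1,\dots,Z_t). \tag{6}$$

To see this, condition on $Z_0$, on the randomization of the procedure, and on $Z_j,Z_j',x_j,y_j,\tilde x_j,\tilde y_j$ for $j<t$. Inductively, $U$ is uniform among the unitary maps that send $\tilde x_j$ to $x_j$ and $\tilde y_j$ to $y_j$ for $j<t$. The level $x_t$ is now determined.

Take the component of $x_t$ orthogonal to the earlier $x_j,y_j$. Its image under $U^*$ has a uniformly distributed direction in the orthogonal complement of the earlier $\tilde x_j,\tilde y_j$. This image is thus a multiple of the projection of a fresh Gaussian matrix $Z_t$, whose remaining coordinates we supply independently. Revealing $Z_t$, $\tilde x_t$, $Z_t'$ and finally $y_t=U\tilde y_t$ preserves the induction hypothesis. This proves (6).

List these Gaussian matrices as $Z^{(i)}$. For fixed $n$ and $m\to\infty$, their rows are asymptotically orthonormal. So, for large $m$, with probability at least $\frac12$,

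$$\Bigl\|\sum_iC_iZ^{(i)}\Bigr\|_F^2\ge\frac N{N+1}\sum_i\|C_i\|_F^2 \tag{7}$$

simultaneously for all $p\times p$ matrices $C_i$. Fix an outcome for which (7) holds. The rest of the argument is deterministic, so the dependence of the coefficients in (6) on the observations does not matter.

2° *Normalization.* No $e_t$ is zero. Indeed, if $j$ is the last index for which $\tilde y_j$ occurs in (6), the coefficient of $Z_j'$ in $e_t$ is, by induction, a nonzero multiple of $\Sigma^{1/2}$. If there is no such index, the coefficient of $Z_0$ is $-I$.

Put $c_t=1/\|e_t\|$ and $f_t=c_te_t$. By (6) there is a strictly lower triangular $N\times N$ matrix $L$ such that

$$f_t=-c_tZ_0+\sum_{j<t}L_{tj}\bigl(Tf_j+\sigma\Sigma^{1/2}Z_j'\bigr)+(\text{a combination of }Z_1,\dots,Z_t).$$

Let $c=(c_t)$, and define the block matrices

$$B=I-L\otimes T,\qquad X=B^{-1}(c\otimes I),\qquad R=B^{-1}(L\otimes I).$$

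In the solution $(f_t)$, the coefficient of $Z_0$ is $-X$, and the coefficients of the $Z_j'$ form $\sigma R(I\otimes\Sigma^{1/2})$. Since $\|f_t\|=1$, summing (7) over $t$ gives

$$\|X\|_F^2+\sigma^2\|R(I\otimes\Sigma^{1/2})\|_F^2\le N+1. \tag{8}$$

Let $\ell$ be the last coordinate row vector, and put $P(w)=\ell(I-wL)^{-1}c$. This is a polynomial of degree at most $n$, with $P(0)=c_N$. The last block of $X$ is $P(T)$, so $\|P(T)\|\le\sqrt{N+1}$.

3° *The level curve of $P$.* Let $|\tau|=N$ and $\tau\ne P(0)$. Put $L_\tau=(I-c\ell/\tau)^{-1}L$. The determinant formula for a perturbation of rank one gives

$$\det(I-wL_\tau)=\frac{\tau-P(w)}{\tau-P(0)}.$$

Thus the nonzero eigenvalues of $L_\tau$ are the reciprocals of the roots $w_j$ of $P(w)=\tau$. By the Woodbury identity,

$$R_\tau:=(I-L_\tau\otimes T)^{-1}(L_\tau\otimes I)=\bigl[I+X(\tau-P(T))^{-1}(\ell\otimes I)\bigr]R .$$

The bracket has norm at most $N/(N-\sqrt{N+1})$.

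Now bring $L_\tau$ to triangular form by a unitary similarity, as in the proof of Schur's inequality. This preserves the Frobenius norm of $R_\tau(I\otimes\Sigma^{1/2})$ and makes that matrix block triangular. Its diagonal blocks are $(w_j-T)^{-1}\Sigma^{1/2}$ and zeros. Hence, by (8),

$$\frac{\sigma^2}N\sum_j\|(w_j-T)^{-1}\Sigma^{1/2}\|_F^2\le1+O(N^{-1/2}). \tag{9}$$

Consider

$$u(w)=\frac1N\log^+\frac{|P(w)|}N=\frac1{2\pi N}\int_0^{2\pi}\log\Bigl|1-\frac{P(w)}{Ne^{i\varphi}}\Bigr|\,d\varphi .$$

At the eigenvalues of $T$ we have $|P|\le\|P(T)\|<N$, so $u\in\mathcal L_T$. The measure $\mu_u$ is the average over $\tau$ of $N^{-1}\sum_j\delta_{w_j}$. Therefore (9) says that $\sigma^2\operatorname{tr}\Sigma J_T(u)\le1+O(N^{-1/2})$. By (5),

$$\log\frac1{\|x_N-\Theta\|}=\log P(0)\le\log N+Nu(0)\le N\gamma'+O(\sqrt N).$$

The constant in the last term does not depend on the procedure or on the outcome.

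4° *Conclusion.* The last bound holds with probability at least $\frac12$, and $E\|\Theta\|^2=p$. Consequently $\rho_n\ge\exp(-n\gamma'-O(\sqrt n))$. By (1), $\rho_n\ge\rho_{nk}^{1/k}$. Let $k\to\infty$ and then $\gamma'\downarrow\gamma$. $\square$

## 2. A recursive procedure with the best exponent

Given scalars $a_0\neq0,a_1,\dots,a_k$, put $x_t=x_0$ for $t<0$, and define $x_{t+1}$ for $t\ge0$ by

$$\sum_{j=0}^ka_j\,(x_{t+1-j}-x_{t-j})=y_t . \tag{10}$$

This is a Robbins–Monro step with constant gain and $k$ momentum terms. We weaken the condition on the errors and add one on the class.

*Assumption (I′):* We have $E[\xi_t\mid\mathcal F_t]=0$ and $E[\|\xi_t\|^2\mid\mathcal F_t]\le\sigma_0^2+\sigma^2\|x_t-\Theta\|^2$.

*Assumption (III):* The domain $\Omega$ is simply connected in the sphere.

Assumption (III) holds whenever $S$ is connected. Examples are the normal matrices with spectrum in a given continuum, and all matrices, normal or not, with numerical range in a given compact convex set.

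**Theorem 2.** *Suppose that (II) and (III) hold, and let $0<\gamma'<\gamma$. There are coefficients $a_0,\dots,a_k$ and a constant $K$, depending only on $\mathcal M,\sigma,\gamma'$, such that under (I′) the procedure (10) satisfies*

$$E\|x_n-\Theta\|^2\le K\bigl(e^{-2n\gamma'}\|x_0-\Theta\|^2+\sigma_0^2\bigr), \tag{11}$$

$$E\Bigl\|\frac1n\sum_{t=n}^{2n-1}x_t-\Theta\Bigr\|^2\le\frac Kn\bigl(e^{-2n\gamma'}\|x_0-\Theta\|^2+\sigma_0^2\bigr). \tag{12}$$

*In particular, under (I), (II) and (III),*

$$\lim_{n\to\infty}\rho_n^{1/n}=e^{-\gamma}.$$

*Remark.* Let $S$ be a continuum with more than one point, and let $0\in\Omega$. Every admissible function is at most $G_\Omega(\cdot,\infty)$, and $(G_\Omega(\cdot,\infty)-\varepsilon)_+$ is admissible for small $\sigma$. Thus $\gamma\to G_\Omega(0,\infty)$ as $\sigma\to0$, which is the classical exponent.

*Proof of Theorem 2.* A conformal map of a disc yields a recursion, as in [5]. The main task is to show that in (3) it suffices to use Green functions of simply connected domains.

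1° *A regularized problem.* An admissible function vanishes outside $\Omega$ by the maximum principle. Its support, together with $\infty$, is a compact subset of $\Omega$. Multiplying a nearly extremal function by $1-\varepsilon$, we get $u_0$ with $u_0(0)>\gamma'$ and $\sigma^2J_M(u_0)\preceq(1-\varepsilon)I$ for all $M\in\mathcal M$.

By (III) there is a conformal map $\psi$ of a disc of radius greater than one into $\Omega$, such that $\Omega'=\psi(\mathbb D)$ contains $0$, $\infty$ and the support of $u_0$. In the coordinate $\zeta=\psi^{-1}(w)$, formula (2) reads

$$v^*J_M(u)v=\int_{\mathbb D}(u\circ\psi)\,\omega_{M,v}\,dA,\qquad \omega_{M,v}=\frac2\pi\Bigl\|\frac d{d\zeta}(\psi(\zeta)-M)^{-1}v\Bigr\|^2,$$

for $u$ vanishing outside $\Omega'$.

The functions $F=(\psi-M)^{-1}v$, with $\|v\|=1$, are holomorphic and uniformly bounded in a fixed disc larger than $\mathbb D$. Hence the kernels $\langle F'(\zeta),F'(\zeta')\rangle$ form a normal family. It follows that the closure $\mathcal W$ of the set of weights $\omega_{M,v}$ in $C(\overline{\mathbb D})$ is compact, and that its elements are real-analytic and logarithmically subharmonic. It is convex because $\mathcal M$ is closed under direct sums.

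Put $\omega_0=(1-|\zeta|^2)^{-2}$. Let $\mathcal C$ be the set of $u\in\mathcal L$ that vanish almost everywhere outside $\Omega'$ and satisfy $\int(u\circ\psi)\omega_0\,dA<\infty$. Recall that a function in $\mathcal L$ which vanishes almost everywhere outside a Jordan domain also vanishes at the finite points of its boundary, since the exterior is not thin there. In particular, $u\le G_{\Omega'}(\cdot,\infty)$ on $\mathcal C$.

Choose $\eta>0$ so small that $u_0$ satisfies

$$\sigma^2\int_{\mathbb D}(u\circ\psi)(\omega_1+\eta\omega_0)\,dA\le1\quad\text{for all }\omega_1\in\mathcal W. \tag{13}$$

By compactness and Fatou's lemma, $u(0)$ has a maximizer $u^*$ in $\mathcal C$ subject to (13). We have $u^*(0)>\gamma'$.

The constraint takes values in $C(\mathcal W)$, and $u=0$ satisfies it strictly. Its multiplier is a finite positive measure on $\mathcal W$, which we replace by its mass $\lambda$ and its barycentre $\omega_1$. Thus $u^*$ maximizes over all of $\mathcal C$ the functional

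$$\Phi(u)=u(0)-\int_{\Omega'}u\,d\nu,$$

where $\nu$ is the image under $\psi$ of $\omega\,dA$, with $\omega=\lambda\sigma^2(\omega_1+\eta\omega_0)$.

Here $\lambda>0$. Otherwise, comparison with $(G_{\Omega'}(\cdot,\infty)-\varepsilon)_+$ and the maximum principle would give $u^*=G_{\Omega'}(\cdot,\infty)$, whose integral against $\omega_0$ is infinite.

2° *The maximizer is a Green function.* The weight $\omega$ is positive, real-analytic and logarithmically subharmonic. Its metric is complete because of the term $\omega_0$. The theorem of Hedenmalm and Shimorin gives a Jordan domain $D\ni0$, with analytic boundary and closure in $\Omega'$, such that

$$\int_Dh\,d\nu=h(0) \tag{14}$$

for bounded harmonic $h$. By monotone convergence, (14) extends to Poisson integrals of nonnegative integrable boundary functions. Put

$$g(w)=G_D(w,0)-\int_DG_D(w,w')\,d\nu(w').$$

We claim that $g>0$ in $D$; the argument is that of [16]. Map $D$ conformally onto $\mathbb D$, sending $0$ to $0$. The density $\tilde\omega$ of $\nu$ becomes subharmonic and smooth up to the circle. By (14), both $g$ and its normal derivative vanish on the circle. The same is true of

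$$g_0=\log(1/|\zeta|)-\tfrac12(1-|\zeta|^2),$$

which is positive in $\mathbb D$. The difference is smooth, and $\Delta^2(g-g_0)=2\pi\Delta\tilde\omega\ge0$. The biharmonic Green function of the disc is positive, so $g\ge g_0>0$.

Now let $u\in\mathcal C$, and let $b\le1$ be the mass of $\mu_u$. On the sphere, $u$ has a logarithmic pole of weight $b$ at infinity. The Poisson–Jensen formula in $D$ gives

$$u=h+b\,G_D(\cdot,\infty)-\int_DG_D(\cdot,w')\,d\mu_u(w'), \tag{15}$$

where $h$ is the Poisson integral of the boundary values. If $\infty\notin D$, the middle term and $g(\infty)$ are zero. By (14) and (15),

$$\Phi(u)=b\,g(\infty)-\int_Dg\,d\mu_u-\int_{\Omega'\setminus D}u\,d\nu\le g(\infty).$$

Equality holds for $G_D(\cdot,\infty)\in\mathcal C$, so it holds for $u^*$. Hence $\mu_{u^*}(D)=0$, and $u^*$ vanishes almost everywhere outside $D$. Its boundary values therefore vanish, and (15) reduces to $u^*=b\,G_D(\cdot,\infty)$. Since $u^*(0)>0$, we have $\infty\in D$. Then $g(\infty)>0$, and equality forces $b=1$. Thus

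$$u^*=G_D(\cdot,\infty).$$

3° *The coefficients.* Put $r=e^{-u^*(0)}<e^{-\gamma'}$. There is a conformal map $W$ of the disc $|\zeta|<1/r$ onto $D$ with $W(0)=\infty$ and $W(1)=0$. It extends across the circle, and

$$W(\zeta)=(1-\zeta)A(\zeta)/\zeta,$$

where $A$ is holomorphic near the closed disc and $A(0)\ne0$. The measure $\mu_{u^*}$ is the image under $W$ of the uniform measure on the circle. The term with $\eta$ in (13) is positive, so there is $\beta<1$ such that

$$\frac{\sigma^2}{2\pi}\int_0^{2\pi}\|(W(e^{i\varphi}/r)-M)^{-1}v\|^2d\varphi\le\beta\|v\|^2 \tag{16}$$

for all $M\in\mathcal M$ and all $v$.

Replace $A$ by a Taylor polynomial $\sum_{j\le k}a_j\zeta^j$ of high degree. The resolvents are uniformly bounded on compact subsets of $\Omega$. Hence $W$ still maps the closed disc into $\Omega$, and (16) persists with a slightly larger $\beta<1$. These are the coefficients used in (10).

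4° *The error.* Put $e_t=x_t-\Theta$. In terms of formal power series, (10) becomes

$$\sum_te_t\zeta^t=(W(\zeta)-M)^{-1}\sum_t\xi_t\zeta^t+A(\zeta)\bigl((1-\zeta)A(\zeta)-\zeta M\bigr)^{-1}e_0 .$$

Both matrix functions on the right are holomorphic and bounded in $|\zeta|\le1/r$, uniformly in $M$. Let $H_j$ and $Q_j$ be their Taylor coefficients. Since $H_0=0$,

$$e_t=Q_te_0+\sum_{j<t}H_{t-j}\xi_j,$$

and the terms are orthogonal in mean square. Parseval's identity and (16) give

$$\sum_jr^{-2j}\|H_jv\|^2\le\frac\beta{\sigma^2}\|v\|^2,\qquad \sum_jr^{-2j}\|Q_jv\|^2\le K_1\|v\|^2 .$$

Set $V_n=\sum_{t\le n}r^{-2t}E\|e_t\|^2$, which is finite. By (I′),

$$V_n\le K_1\|e_0\|^2+\beta V_n+\frac{\sigma_0^2\,r^{-2n}}{\sigma^2(1-r^2)} .$$

Since $\beta<1$ and $E\|e_n\|^2\le r^{2n}V_n$, this proves (11).

Summing (10) over $n\le t<2n$ gives

$$M\sum_te_t=\sum_{j=0}^ka_j(e_{2n-j}-e_{n-j})-\sum_t\xi_t .$$

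The inverses $M^{-1}$ are uniformly bounded, since $0\in\Omega$. So (11) and the orthogonality of the $\xi_t$ imply (12).

The limit formula follows from (11) and Theorem 1. If $\gamma=0$, use the procedure that returns $x_0$. $\square$

We can now answer question 1° without Assumption (III).

**Corollary.** *Assume (I) and (II). If $0\notin\Omega$, then $\rho_n=1$ for every $n$. If $0\in\Omega$, some procedure (10) satisfies (11) and (12) with a positive exponent, also under (I′).*

*Proof.* In the first case $\gamma=0$ by the maximum principle, and Theorem 1 applies. In the second, choose a Jordan domain $D_0$ containing $0$ and $\infty$, with closure in $\Omega$. Adjoin to $\mathcal M$ the scalars outside $D_0$, and close the class under the operations in (II). The new class satisfies (III). A small multiple of $(G_{D_0}(\cdot,\infty)-\varepsilon)_+$ is admissible for it, so its exponent is positive. Apply Theorem 2. $\square$

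*Remark.* Suppose that $\mathcal M$ is closed under complex conjugation. Then Theorems 1 and 2 also hold for its real members and real procedures. For Theorem 1, regard $M$ as a real matrix of twice the order; that matrix is unitarily similar to $M\oplus\bar M$. For Theorem 2, take $\Omega'$ symmetric about the real axis and average $u^*$ with its reflection. Then $D$ is symmetric and the $a_j$ are real.

## 3. Normal matrices whose eigenvalues avoid a sector

Fix $0<\vartheta<2\pi$ and put $q=\pi/\vartheta$. Let $\mathcal M$ consist of the normal matrices with spectrum in

$$S=\{z:\ 1/\kappa\le|z|\le1,\ \ \vartheta/2\le|\arg z|\le\pi\}.$$

Assumptions (II) and (III) hold. Hence the number of observations needed to reduce the error by a factor $\varepsilon$ is asymptotic to $\gamma^{-1}\log(1/\varepsilon)$ as $\varepsilon\to0$. For exact observations, [7] shows that the corresponding coefficient has order $\kappa^q$.

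In this section the constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\vartheta$.

**Theorem 3.** *For all sufficiently large $\kappa$, depending on $\vartheta$, and all $\sigma>0$,*

$$\frac1\gamma\asymp\kappa^{q}+\sigma^2\Lambda,\qquad 
\Lambda=\begin{cases}\kappa^2,&\vartheta>\pi/2,\\ \kappa^2\log\kappa,&\vartheta=\pi/2,\\ \kappa^{q},&\vartheta<\pi/2.\end{cases}$$

*Remark.* The cost $\sigma^2\kappa^2$ arises even for the known matrix $I/\kappa$. If the gap exceeds a right angle, this cost is merely added to the cost of the exact problem. If the gap is smaller than a right angle, the cost of the exact problem is multiplied by $1+\sigma^2$.

Hermitian matrices with eigenvalues of modulus in $[1/\kappa,1]$, which correspond to the case treated in [2], are covered by a rotation of $S$ with $\vartheta=\pi$. Their best exponent has order $1/(\kappa+\sigma^2\kappa^2)$. The matching restriction follows from Theorem 1, Lemma 1 and the Green function of the two intervals, whose value at zero is $\frac12\log\frac{\kappa+1}{\kappa-1}$.

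*Proof of Theorem 3.* Write $\varphi=\arg w$, and let $\Gamma$ be the sector $|\varphi|<\vartheta/2$.

1° *Upper bounds for $\gamma$.* Let $u$ be admissible. By Lemma 1,

$$u(w)\le\operatorname{dist}(w,S)^2/(2\sigma^2). \tag{17}$$

In particular, $u(0)\lesssim(\sigma\kappa)^{-2}$. Comparison with the Green function of $[-1,-\frac12]$, together with (17), gives $u\le B:=C\min(1,\sigma^{-2})$ in the unit disc.

Let $m$ be the maximum of $u$ in $|w|\le1/\kappa$. In $\Gamma\cap\mathbb D$, the harmonic measure of the outer arc is at most $C|w|^q$. The maximum principle in $\Gamma\cap\{1/\kappa<|w|<1\}$ therefore gives

$$u(w)\le CB|w|^q+\sqrt2\,m\operatorname{Re}(\kappa w)^{-q/2}.$$

On the circle $|w|=8^{1/q}/\kappa$ the last term is at most $m/2$, and $u$ vanishes outside $\Gamma$. The maximum of $u$ on this circle is at least $m$. Hence $u(0)\le m\lesssim B\kappa^{-q}$. This gives the required bounds when $q\ne2$.

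For $q=2$, put $l=4+\log(1/|w|)$ and

$$h(w)=\operatorname{Re}\frac{w^2}{4-\log w}=|w|^2\,\frac{l\cos2\varphi-\varphi\sin2\varphi}{l^2+\varphi^2}.$$

Consider the region $1/\kappa\le|w|\le1$, $|\varphi|\le\pi/4-1/l$. There the numerator is at least $4/\pi-\pi/4>0$, so

$$c|w|^2/l^2\le h\le|w|^2/l.$$

On the lateral boundary of the region, and in the rest of the annulus, (17) gives $u\le|w|^2/(2\sigma^2l^2)$. On its outer arc we have $u\le Ch/\sigma^2$. Repeat the preceding argument in this region, with $Ch/\sigma^2$ in place of $CB|w|^q$. It gives $u(0)\le m\lesssim1/(\sigma^2\kappa^2\log\kappa)$.

2° *An admissible function.* Put $\delta=\min(q/2,|q-2|)$. Define a harmonic function $h$ in $\Gamma$ and a function $\eta(r)$ as follows:

$$\begin{array}{lll}
q<2:& h=\operatorname{Re}\bigl(w^q-\tfrac14(2\kappa)^{-\delta}w^{q-\delta}\bigr),&\eta(r)=(\kappa r)^{-\delta};\\[2pt]
q=2:& h=\operatorname{Re}w^{2+1/\log\kappa},&\eta(r)=1/\log\kappa;\\[2pt]
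q>2:& h=\operatorname{Re}\bigl(w^q+w^{q+\delta}\bigr),&\eta(r)=r^\delta .
\end{array}$$

Write $r=|w|$ and $t=\vartheta/2-|\varphi|$, so that $\cos q\varphi=\sin qt$. Near the edges of $\Gamma$, the cosine of $(q-\delta)\varphi$ is at least $c$ and that of $(q+\delta)\varphi$ is at most $-c$. In all three cases it follows that, for $r\le3$,

$$h\lesssim r^qt,\qquad h\le0\ \text{ if }\ t\le c\,\eta(r).$$

Moreover, $h\gtrsim r^q$ when $r=1/(2\kappa)$ and $|\varphi|\le\vartheta/4$.

Thus $u_1=\kappa^qh_+$, extended by zero outside $\Gamma$, is subharmonic in $|w|<3$ and vanishes near $S$. For $z\in S$ and $w\in\Gamma$ we have $|w-z|\gtrsim|r-|z||+rt$. Integrating first in $t$, we obtain

$$\int_{|w|<3}\frac{u_1\,dA}{|w-z|^4}\lesssim\int_0^3\frac{(\kappa r)^q\,dr}{r\,\bigl(|r-|z||+r\eta(r)\bigr)^2}\lesssim\frac{(\kappa|z|)^q}{|z|^2\eta(|z|)}+\kappa^q\int_{|z|}^3r^{q-3}dr\lesssim\Lambda .$$

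Replace $u_1$ in $|w|<1/(2\kappa)$ by the Poisson integral of its boundary values. The resulting subharmonic function $u_2$ satisfies $u_2(0)\gtrsim1$, and the integral above increases by at most $C\kappa^2$.

Finally, $u_2\lesssim\kappa^q$ for $|w|\le3$. With $C$ large, define

$$u_3=\begin{cases}\max\bigl(u_2,\ C\kappa^q\log(|w|/2)\bigr),&|w|<3,\\ C\kappa^q\log(|w|/2),&|w|\ge3.\end{cases}$$

This function is subharmonic in $\mathbb C$ and vanishes near $S$. Its Riesz mass is $C\kappa^q$, and $\int u_3|w-z|^{-4}dA\lesssim\Lambda$ for $z\in S$. By (2) and the spectral theorem, $c\,u_3/(\kappa^q+\sigma^2\Lambda)$ is admissible. Hence $\gamma\gtrsim1/(\kappa^q+\sigma^2\Lambda)$. $\square$

## References

[1] *H. Robbins, S. Monro*: A stochastic approximation method, Ann. Math. Statist. 22 (1951), 400–407.

[2] *V. Dupač*: Notes on stochastic approximation methods, Czechoslovak Math. J. 8 (1958), 139–149.

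[3] *B. T. Polyak, A. B. Juditsky*: Acceleration of stochastic approximation by averaging, SIAM J. Control Optim. 30 (1992), 838–855.

[4] *T. A. Driscoll, K.-C. Toh, L. N. Trefethen*: From potential theory to matrix iterations in six steps, SIAM Review 40 (1998), 547–578.

[5] *W. Niethammer, R. S. Varga*: The analysis of $k$-step iterative methods for linear systems from summability theory, Numer. Math. 41 (1983), 177–206.

[6] *M. Dereziński, E. N. Epperly, R. A. Meyer*: The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[7] *C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, J. Urschel*: A new angle on matrix-vector complexity, arXiv:2611.31955.

[8] *P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, A. Sidford*: Accelerating stochastic gradient descent for least squares regression, COLT 2018.

[9] *C. J. Li, Y. Yu, N. Loizou, G. Gidel, Y. Ma, N. Le Roux, M. I. Jordan*: On the convergence of stochastic extragradient for bilinear games using restarted iteration averaging, AISTATS 2022.

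[10] *B. Van Scoy, L. Lessard*: The speed-robustness trade-off for first-order methods with additive gradient noise, arXiv:2109.05059.

[11] *J. P. M. Schalkwijk, T. Kailath*: A coding scheme for additive noise channels with feedback I, IEEE Trans. Inform. Theory 12 (1966), 172–182.

[12] *T. Ransford*: Potential Theory in the Complex Plane, Cambridge University Press, 1995.

[13] *D. G. Luenberger*: Optimization by Vector Space Methods, Wiley, 1969.

[14] *H. Hedenmalm, S. Shimorin*: Hele-Shaw flow on hyperbolic surfaces, J. Math. Pures Appl. 81 (2002), 187–222.

[15] *S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan*: Query lower bounds for log-concave sampling, J. ACM 71 (2024).

[16] *P. Duren, D. Khavinson, H. S. Shapiro, C. Sundberg*: Contractive zero-divisors in Bergman spaces, Pacific J. Math. 157 (1993), 37–56.
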